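\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\PI}{P^{(k,s,\lambda)}_{n;I}}
\newcommand{\oa}{\mathrm{OA}(\lambda n^s,k,n,s)}
\DeclareMathOperator{\wt}{wt}

\begin{document}
\begin{frontmatter}
\title{Restricting the dimension of a non-empty orthogonal array polytope by averaging and differencing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
By averaging and differencing valid equality constraints, we give a short proof of Bulutoglu's theorem on the possible dimensions of a non-empty orthogonal array polytope. The proof covers every index and every number of symbols, and includes the sharper conclusion for two symbols and even strength. It is carried out in a single basis of integer-valued product functions. Multiplying out a basis function gives the divisibility condition, and one identity in one variable shows that the valid equalities come in complete weight classes. No representation theory, association schemes or eigenvalues are needed. We also obtain a linearly independent system of equations for the affine hull.
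\end{abstract}
\end{frontmatter}

\section{Introduction}

To decide whether a valid inequality defines a facet of the convex hull of the feasible points of an integer linear description (ILD), one needs the dimension of that hull. We consider the ILD whose feasible points represent orthogonal arrays (OAs). Our symbols are the elements of $\Z_n=\{0,\ldots,n-1\}$, and $[k]=\{1,\ldots,k\}$.

\begin{defn}
Fix integers $\lambda\geq1$, $n\geq2$ and $1\leq s\leq k$. An $\oa$ is an array over $\Z_n$ with $k$ columns such that, whenever symbols are prescribed in $s$ of the columns, exactly $\lambda$ rows carry those symbols. We call $s$ its \emph{strength} and $\lambda$ its \emph{index}.
\end{defn}

The \emph{frequency vector} $\x$ of an array records the number $x(\vv)$ of rows equal to each $\vv\in\Z_n^k$. Writing $\vv_u$ for the restriction of $\vv$ to $u\subseteq[k]$, the ILD of~\cite{BM} is
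\begin{equation}\label{eqn:ILD}
\begin{aligned}
&\sum_{\vv\,:\,\vv_u=\y}x(\vv)=\lambda &&\text{for } u\subseteq[k],\ |u|=s,\ \y\in\Z_n^u,\\
&x(\vv)\in\{0,1,\ldots,p_{\max}\} &&\text{for } \vv\in\Z_n^k.
\end{aligned}
\end{equation}
Here $p_{\max}$ may be any positive integer. Let $\F$ be the feasible set of ILD~(\ref{eqn:ILD}). Its convex hull is the \emph{orthogonal array polytope} $\PI$.

For $\lambda=1$, Appa \emph{et al.}~\cite{AMM} conjectured that this polytope, when non-empty, has the same dimension as its linear relaxation, namely $n^k-\sum_{j=0}^s\binom kj(n-1)^j$. Bulutoglu~\cite[Theorem~1]{B} restricted the possible shortfall for every $\lambda$. Our purpose is to give a simpler proof of his theorem, which we now state.

\begin{thm}[Bulutoglu]\label{thm:main}
Suppose that $\PI\neq\emptyset$, and put
\[
\Omega_2=\left\{d\in\{s+1,\ldots,k\} : n \text{ divides } \lambda\binom{d-1}{s}\right\}.
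\]
\begin{enumerate}
\item[(i)] For some $T_2\subseteq\Omega_2$,
\[
\dim(\PI)=n^k-\sum_{j=0}^s\binom kj(n-1)^j-\sum_{d\in T_2}\binom kd(n-1)^d.
\]
\item[(ii)] Let $n=2$ and $s$ be even. Let $\Omega_1$ consist of the even members of $\Omega_2$, and let $\Omega_1'$ be $\{k\}$ for odd $k$ and $\emptyset$ for even $k$. Then for some $T_1\subseteq\Omega_1$ and $T_1'\subseteq\Omega_1'$,
\[
\dim(\PI)=2^k-\sum_{j=0}^s\binom kj-\sum_{d\in T_1}\left(\binom k{d-1}+\binom kd\right)-|T_1'|.
\]
\end{enumerate}
\end{thm}

In~\cite{B}, $\binom{d-1}{s}$ is written as $\binom{d-1}{d-1-s}$. Non-emptiness is assumed in the title and the proof there, and it is necessary because both right hand sides are non-negative.

The proof in~\cite{B} starts from the analysis of variance (ANOVA) decomposition. It finds the irreducible constituents of two permutation representations by using characters and counting orbits on pairs. It then applies a congruence for $J$-characteristics, proved by an induction that rests on two binomial identities.

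Two recent papers offer other routes to one step, namely that the shortfall consists of whole ANOVA levels. Lee~\cite[Proposition~2.3 and Section~4]{Lee} expresses the dimension as the rank of a Gram matrix, places this matrix in the Bose--Mesner algebra of the Hamming scheme, and expands it in the primitive idempotents. He also disproves the conjecture of~\cite{AMM}, for instance for $(n,k,s)=(q,q+1,q-1)$ with $q$ a prime power. Li and Zhou~\cite[Lemmas~3.1 and~4.1]{LZ} find the span of an orbit from Maschke's theorem and a multiplicity-free decomposition into irreducible modules. These general principles take the decomposition as input, and do not by themselves give the divisibility condition or the extra symmetry behind part~(ii). The proof below covers all three steps and uses only counting and elementary linear algebra.

Call a permutation $\sigma$ of $\Z_n^k$ a \emph{symmetry} if applying it to each row of an $\oa$ always produces an $\oa$. Such a map permutes the entries of the frequency vector, so it respects the bound $p_{\max}$ and preserves $\F$. Permutations of the columns are symmetries, and so are permutations of the symbols in any one column.

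In Section~\ref{sec:J}, we introduce the basis and sum its members over the rows of an OA. In Section~\ref{sec:W}, we describe the valid equalities in this basis. Section~\ref{sec:dim} deduces Theorem~\ref{thm:main}, and Section~\ref{sec:disc} records what else the argument gives.

For a function $f:\Z_n^k\to\mathbb{R}$, we write $\langle f,\x\rangle=\sum_{\vv}f(\vv)x(\vv)$. This is the sum of $f$ over the rows of an array with frequency vector $\x$. The \emph{weight} $\wt(\ba)$ of $\ba\in\Z_n^k$ is its number of non-zero entries, and $e_a:\Z_n\to\{0,1\}$ is the indicator function of the symbol $a$.

\section{A product basis and $J$-characteristics}\label{sec:J}

The functions $1,e_1,\ldots,e_{n-1}$ form a basis of the real functions on $\Z_n$. Hence so do
\[
z_0=1,\qquad z_a=1-ne_a\quad(a\neq0),
\]
and the products
\[
z_{\ba}(\vv)=\prod_{i=1}^k z_{a_i}(v_i)=\prod_{i\,:\,a_i\neq0}\bigl(1-ne_{a_i}(v_i)\bigr),\qquad \ba\in\Z_n^k,
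\]
form a basis of the real functions on $\Z_n^k$. We say that $z_{\ba}$ has weight $\wt(\ba)$. There are $\binom kd(n-1)^d$ basis functions of weight $d$.

Up to sign, the numbers $\langle z_{\ba},\x\rangle$ are among the $J$-characteristics used in~\cite{B}, and the next lemma is the congruence proved there (see also~\cite{ST} for two symbols). The product form makes induction unnecessary.

\begin{lem}\label{lem:J}
Let $\x\in\F$ and $\wt(\ba)=d\geq1$. If $d\leq s$, then $\langle z_{\ba},\x\rangle=0$. If $d>s$, then
\[
\langle z_{\ba},\x\rangle\equiv(-1)^s\lambda n^s\binom{d-1}{s}\pmod{n^{s+1}}.
\]
\end{lem}

\begin{proof}
Let $u=\{i:a_i\neq0\}$. For $t\subseteq u$, let $N_t$ be the number of rows that agree with $\ba$ in all the columns of $t$. Multiplying out $z_{\ba}$ gives
\[
\langle z_{\ba},\x\rangle=\sum_{t\subseteq u}(-n)^{|t|}N_t.
\]
If $|t|\leq s$, then $N_t=\lambda n^{s-|t|}$, as one sees by enlarging $t$ to $s$ columns. These terms therefore contribute
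\[
\lambda n^s\sum_{j=0}^s(-1)^j\binom dj=(-1)^s\lambda n^s\binom{d-1}{s},
\]
where the sum telescopes by Pascal's rule. For $d\leq s$ this is zero, and there are no other terms. For $d>s$ every other term is a multiple of $n^{s+1}$.
\end{proof}

\section{Decomposing the space of valid equalities by weight}\label{sec:W}

The valid equalities with zero right hand side form the vector space
\[
W=\{f:\langle f,\x\rangle=0\text{ for all }\x\in\F\}.
\]
If $f\in W$ and $\sigma$ is a symmetry, then $f\circ\sigma\in W$, because summing $f\circ\sigma$ over the rows of an array is the same as summing $f$ over the rows of its image. Let
\[
D=\{d\in\{0,\ldots,k\}: W\text{ contains every basis function of weight }d\}.
\]

The next lemma replaces all the representation theory. It uses transpositions to produce products of differences, a device familiar from Specht modules~\cite{James} and from trades in block designs~\cite{GJ,GKK}.

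\begin{lem}\label{lem:W}
If $f=\sum_{\bb}c_{\bb}z_{\bb}\in W$ and $c_{\ba}\neq0$, then $\wt(\ba)\in D$. Consequently, $\{z_{\ba}:\wt(\ba)\in D\}$ is a basis of $W$.
\end{lem}

\begin{proof}
For a function $h$ on $\Z_n$, define an average and $n-1$ differences by
\[
(\Delta_0h)(v)=\frac1n\sum_{r\in\Z_n}h(v+r),\qquad
\Delta_ah=\frac1n\,(h-h\circ\tau_a)\quad(a\neq0),
\]
where $\tau_a$ transposes the symbols $0$ and $a$. Then
\begin{equation}\label{eqn:key}
\Delta_az_b=\begin{cases}
0&\text{if } b\neq a,\\
1&\text{if } b=a=0,\\
e_0-e_a&\text{if } b=a\neq0.
\end{cases}
\end{equation}
The first case holds for $a=0$ because the values of $z_b$ sum to zero, and for $a\neq0$ because $z_b(0)=z_b(a)=1$. The other two cases are immediate.

Apply $\Delta_{a_i}$ to $f$ in the $i$th variable, for $i=1,\ldots,k$ in turn. Each step takes a linear combination of compositions with symmetries, so the result stays in $W$. By~(\ref{eqn:key}), only the term $\bb=\ba$ survives, and the result is
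\[
c_{\ba}\prod_{i\,:\,a_i\neq0}\bigl(e_0(v_i)-e_{a_i}(v_i)\bigr).
\]
Put $d=\wt(\ba)$. Dividing by $c_{\ba}$ and permuting columns and symbols, we find that $W$ contains every product
\[
\prod_{i\in u}\bigl(e_{p_i}(v_i)-e_{q_i}(v_i)\bigr)\qquad\text{with } |u|=d \text{ and } p_i\neq q_i \text{ for } i\in u.
\]
Since $z_q=\sum_{p\neq q}(e_p-e_q)$ for $q\neq0$, each basis function of weight $d$ is a sum of such products. Hence $d\in D$.
\end{proof}

For two symbols and even strength we use one more symmetry, the column operation behind OD-equivalence~\cite{BR,B}. We check that it preserves strength by the classical parity argument for extending a two-symbol array of even strength~\cite{SZ}.

\begin{lem}\label{lem:pair}
Let $n=2$ and $s$ be even. If $d$ is even and $2\leq d\leq k$, then $d\in D$ if and only if $d-1\in D$.
\end{lem}

\begin{proof}
We first show that the involution
\[
R(\vv)=(v_1,\,v_2+v_1,\,\ldots,\,v_k+v_1)
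\]
of $\Z_2^k$ is a symmetry. Fix an OA $\Y$, a set $u$ of $s$ columns, and $\y\in\Z_2^u$. We must show that exactly $\lambda$ rows $\vv$ of $\Y$ satisfy $R(\vv)_u=\y$. If $1\in u$, this condition just prescribes $\vv_u$, so the count is $\lambda$.

If $1\notin u$, let $m(\w)$ be the number of rows of $\Y$ that read $\w$ in the $s+1$ columns $\{1\}\cup u$. The count is then $m(\w)+m(\overline{\w})$, where $\w=(0,\y)$ and $\overline{\w}$ differs from $\w$ in every entry. Since $\Y$ has strength $s$, changing one entry of the argument replaces the value $m$ by $\lambda-m$. As $s+1$ is odd, $m(\overline{\w})=\lambda-m(\w)$, and the count is again $\lambda$.

Now $z_1(v)=(-1)^v$. Since $d$ is even, composition with $R$ interchanges the basis functions $(-1)^{v_1+\cdots+v_d}$ and $(-1)^{v_2+\cdots+v_d}$. So one lies in $W$ if and only if the other does. Their weights are $d$ and $d-1$, and Lemma~\ref{lem:W} completes the proof.
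\end{proof}

\section{Restricting the possible values of $\dim(\PI)$}\label{sec:dim}

It remains to count the basis functions in $W$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The non-empty set $\F$ lies in the hyperplane $\langle1,\x\rangle=\lambda n^s$, which misses the origin. Hence $0\notin D$, and the linear span of $\F$ has dimension $\dim(\PI)+1$. As $W$ is the orthogonal complement of this span, Lemma~\ref{lem:W} gives
\begin{equation}\label{eqn:dim}
\dim(\PI)=n^k-1-\sum_{d\in D}\binom kd(n-1)^d.
\end{equation}
By Lemma~\ref{lem:J}, $D$ contains $1,\ldots,s$. By the same lemma, applied to any one $\x\in\F$, each $d\in D$ with $d>s$ satisfies $n\mid\lambda\binom{d-1}{s}$. Thus $T_2=D\setminus[s]$ is a subset of $\Omega_2$, and~(\ref{eqn:dim}) is the formula in~(i).

Let $n=2$ and $s$ be even. The set $\{s+1,\ldots,k\}$ is the disjoint union of $\Omega_1'$ and the pairs $\{d-1,d\}$ with $d$ even and $s+2\leq d\leq k$. By Lemma~\ref{lem:pair}, $T_2$ contains both members of each pair or neither. So~(ii) follows from~(i) with $T_1=T_2\cap\Omega_1$ and $T_1'=T_2\cap\Omega_1'$.
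\end{proof}

The same count gives the description of the affine hull in~\cite{B}, with no redundant equations.

\begin{cor}\label{cor:aff}
If $\PI\neq\emptyset$, then its affine hull is defined by the linearly independent equations
\[
\langle1,\x\rangle=\lambda n^s,\qquad \langle z_{\ba},\x\rangle=0\quad\text{for } \wt(\ba)\in[s]\cup T_2.
\]
\end{cor}

\begin{proof}
These equations hold on $\F$, and their left hand sides come from distinct basis functions. By~(\ref{eqn:dim}), there are $n^k-\dim(\PI)$ of them.
\end{proof}

\section{Generalization to invariant families and discussion}\label{sec:disc}

We used only that $\F$ is a non-empty set of frequency vectors of $\oa$ that is closed under column and symbol permutations and, for part~(ii), under $R$. Theorem~\ref{thm:main} and Corollary~\ref{cor:aff} therefore hold for the convex hull of any such set. This includes the single orbits that are treated separately in~\cite{B}.

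The proof also sharpens the statement of part~(ii) slightly. Since $T_1'\subseteq T_2\subseteq\Omega_2$, the term $|T_1'|$ can be non-zero only if $\lambda\binom{k-1}{s}$ is even.

Like the original proof, ours does not decide which subset of $\Omega_2$ occurs. For a prime power $n$, this is settled in~\cite{Lee} when $\lambda=1$ and $k\leq n+1$, and in~\cite{LZ} when $n$ is large in terms of $k$, $s$ and $\lambda$.

\end{document}
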